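# SUPPORT POINTS OF LOCALLY OPTIMAL DESIGNS FOR NONLINEAR MODELS WITH MANY COMPONENTS

Claude

*Autonomous unpublished manuscript*

We determine how the support size of a complete class of designs grows when the mean is a sum of $L$ curves. For an analytic curve, the worst case is at most linear in $L$ if the curve is rational, and is of order $L^2$ otherwise. For sums of exponentials whose rates differ by a factor of at most $R$, the exact order is $L\min(L,\sqrt R)$. The upper bound holds for all stable linear compartmental models with real eigenvalues. Saturated designs do not form a complete class for all $L$ under any fixed bound $R>1$. For Poisson counts, the growth changes from linear to quadratic at $R=2$.

*Key words and phrases.* Admissibility, compartmental model, complete class, de la Garza phenomenon, exponential regression, Loewner order.

**1. Introduction.** A complete class theorem reduces many design problems to one. If every design is dominated in the Loewner ordering by a design with $n$ support points, then $n$ points suffice for all of the usual criteria and for all functions of the parameters. For polynomial regression, $n$ can be taken equal to the number of parameters [de la Garza (1954)]. Yang and Stufken (2009) obtained such theorems for the standard two-parameter nonlinear models. They raised the problem of models with more parameters, giving heterogeneous populations as a motivation.

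Subsequent work has proceeded through Chebyshev systems [Yang (2010), Dette and Melas (2011), Yang and Stufken (2012), Dette and Schorning (2013)]. The resulting support size is about half the number of functions in the information matrix that are matched. For a sum of $L$ curves with unrelated slopes, that number is quadratic in $L$, as is Carathéodory's bound. These methods do not say whether so many points are ever needed, or when far fewer will do.

We answer both questions. For sums of analytic curves $P(\alpha+\beta x)$, quadratically many points can be needed unless $P$ is rational (Theorem 1). The main result is a sharp quantitative law for sums of exponentials. If the largest rate is at most $R$ times the smallest, the number of points needed in the worst case is of exact order

$$L\min(L,\sqrt R)$$

(Theorems 2 and 3). In particular, a linear number of points suffices whenever $R$ is bounded, with no condition on the spacing of the rates or on the design region. This linear number cannot be reduced to the number of parameters, however close $R$ is to 1 (Theorem 4). Theorem 5 treats count data.

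For upper bounds we use the fact that a sensitivity function is a sum of squares, and count its maxima by Jensen's formula. Polyanskiy and Wu (2020) used that formula to bound the support of nonparametric maximum likelihood estimators. A square-root law for the zeros of polynomials with bounded coefficients is due to Borwein, Erdélyi and Kós (1999). For lower bounds we show that domination forces many moments to agree.

Section 2 introduces the models, and Section 3 contains the tools. These are applied in Sections 4 and 5, and Section 6 is a discussion. Two constructions are given in the Appendix.

**2. Statistical models and information matrices.** Let $\xi=\{(x_i,\omega_i)\}$ be an approximate design on $X=[A,B]$. Observations have mean $\eta(x,\theta)$ and variance $v(\eta)$, and the information matrix is

$$I_\xi=\sum_i\omega_i f(x_i)f(x_i)^T,\qquad f=v(\eta)^{-1/2}\,\partial\eta/\partial\theta .$$

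Let $V$ be the span of the components of $f$. We say that $\xi^*$ *dominates* $\xi$ if $I_{\xi^*}\ge I_\xi$, that is, if

$$\int g^2\,d\xi^*\ge\int g^2\,d\xi\qquad\text{for all } g\in V. \tag{2.1}$$

A design is *admissible* if every design that dominates it has the same information matrix.

Let $N(V)$ be the smallest $n$ such that every design is dominated by one with at most $n$ support points. By (2.1), $N(V)$ cannot decrease when $V$ is enlarged. Write $V\cdot V$ for the span of the products of two elements of $V$. A rank argument and Carathéodory's theorem give

$$\dim V\le N(V)\le\dim(V\cdot V)+1. \tag{2.2}$$

Some standard criterion always requires $N(V)$ points. To see this, let $f$ be a basis, and take a design $\xi$ that is not dominated by one with fewer than $N(V)$ points. By compactness this property survives mixing in a small amount of another design, so we may take $I_\xi$ nonsingular. Every $E$-optimal design for the parameter $I_\xi^{1/2}\theta$ then dominates $\xi$.

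EXAMPLE 1. A population made up of $L$ unobserved groups, or a response with $L$ phases, leads to

$$\eta(x,\theta)=\sum_{l=1}^L a_lP(\alpha_l+\beta_lx),\qquad a_l>0. \tag{2.3}$$

Here $P$ is real analytic on an open interval $J$, and $v$ is positive and continuous on an open interval $J'$. We assume that $aP(\alpha)\in J'$ for some $a>0$ and $\alpha\in J$. We allow all parameter values with $\alpha_l+\beta_lX\subset J$ and $\eta(X)\subset J'$. Normal, binary and Poisson responses are included.

EXAMPLE 2. The exponential regression model is

$$\eta(x,\theta)=\sum_{l=1}^L a_le^{-\lambda_lx},\qquad a_l\ne0,\quad 0<\lambda_1<\dots<\lambda_L, \tag{2.4}$$

with constant variance. Here $V$ is spanned by the $2L$ functions $e^{-\lambda_lx}$ and $xe^{-\lambda_lx}$. For $R>1$, let $N(L,R)$ be the maximum of $N(V)$ over all rates with $\lambda_L/\lambda_1\le R$. An affine change of $x$ shows that $N(L,R)$ does not depend on $X$.

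EXAMPLE 3. In a linear compartmental model, $y'(x)=-K(\theta)y(x)$ with $y\in\mathbb R^L$. One or more linear combinations of $y$ are observed, with errors of constant covariance. Let $\chi$ be the characteristic polynomial of $-K(\theta)$. The derivatives of the outputs with respect to $\theta$ are annihilated by $\chi(d/dx)^2$, whatever the parametrization. They lie in a space $V$ of dimension $2L$, and (2.1) for this space implies domination of the information matrices.

We write $\Pi_k$ for the real polynomials of degree less than $k$, and $e_k(s)=\sum_{i=0}^k s^i/i!$.

**3. The main tools.** The first lemma is a classical duality argument [see Karlin and Studden (1966) and Pukelsheim (2006)].

LEMMA 1. *Let $V\neq\{0\}$. Suppose that every sum of squares $S$ of elements of $V$ with $\max_XS=1$ attains its maximum at no more than $n$ points of $X$. Then every admissible design has at most $n$ support points, and $N(V)\le n$.*

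PROOF. Let $f$ be a basis. The set of information matrices is compact and convex. Maximizing the trace among the designs that dominate a given one produces an admissible design.

If $\xi$ is admissible, no information matrix is the sum of $I_\xi$ and a positive definite matrix. By separation, there is a nonzero $G\ge0$ such that $\xi$ maximizes $\operatorname{tr}(GI_\xi)$. Thus $\xi$ is supported on the maxima of the nonzero sum of squares $f^TGf$. □

LEMMA 2. *Let $f_j\to f$ uniformly on $X$, and let $V_j$ and $V$ be the spans of their components. Then $N(V_j)\ge N(V)$ for all large $j$.*

PROOF. Suppose that $N(V_j)\le n$ along a subsequence. Given $\xi$, choose $n$-point designs that dominate it for $V_j$. Along a further subsequence their points and weights converge, and the limit dominates $\xi$ for $V$. Hence $N(V)\le n$. □

The next two lemmas give lower bounds. The first extends an argument familiar from admissibility in polynomial regression [Kiefer (1959)].

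LEMMA 3. *Let $V$ consist of continuously differentiable functions and contain $\Pi_{k+1}$, where $k\ge1$. Let $U$ be the span of the functions $x^ig$ with $0\le i<k$ and $g\in V$. Then $N(V)\ge\frac12\dim U$.*

PROOF. Let $\xi^*$ dominate $\xi$, and put $\Delta(u)=\int u\,d(\xi^*-\xi)$. The form $(g,h)\mapsto\Delta(gh)$ is nonnegative definite on $V$. Since $\Delta(1)=0$, the constant 1 lies in its kernel. If $x^{i-1}$ lies in the kernel and $i<k$, then $\Delta(x^{2i})=\Delta(x^{i-1}x^{i+1})=0$, so $x^i$ lies in the kernel too. Hence $\Delta$ vanishes on $U$.

The vectors of moments of a basis of $U$ form a convex set of dimension $\dim U-1$. We have shown that each is attained by a design with $n=N(V)$ points. Such designs are described smoothly by $2n-1$ real parameters, so $2n-1\ge\dim U-1$. □

Let $V$ be a space of functions analytic near 0, with basis $f$. We say that $V$ has *contact of order $m$* if

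(i) $f^TGf=1+O(t^m)$ for some positive definite $G$; and

(ii) every polynomial agrees up to $O(t^m)$ with an element of $V\cdot V$.

LEMMA 4. *If $V$ has contact of order $m$, then $N(V)\ge m/2$ on $[0,\delta]$ for all small $\delta>0$.*

PROOF. Put $r=\lceil m/2\rceil$. Let $\xi$ be uniform on $\{\delta/r,2\delta/r,\dots,\delta\}$, and let $\xi^*$ dominate it. The matrix $D=I_{\xi^*}-I_\xi$ is nonnegative definite, and $\operatorname{tr}(GD)=O(\delta^m)$ by (i). Hence $D=O(\delta^m)$.

By (ii), $\int(t/\delta)^j\,d(\xi^*-\xi)=O(\delta)$ for $j<m$, uniformly in $\xi^*$. The $r\times r$ Hankel matrix of the moments of $t/\delta$ under $\xi$ is nonsingular and does not depend on $\delta$. For small $\delta$, the corresponding matrix for $\xi^*$ is therefore nonsingular, so $\xi^*$ has at least $r$ support points. □

Call $V$ an *exponential space* if it is spanned by the functions $t^ie^{-\lambda t}$, $0\le i<m_\lambda$, for finitely many rates $\lambda>0$. Such a space is invariant under translation. The last lemma is a variant of Turán's inequality [Turán (1984)].

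LEMMA 5. *Let $V$ be an exponential space of dimension $p$ with rates in $[\lambda_-,\lambda_+]$, and let $g$ be a vector of elements of $V$. For $\ell>0$ and $z\in\mathbb C$,*

$$\|g(z)\|\le\{2e(1+|z|/\ell)\}^p\max_{\lambda\in[\lambda_-,\lambda_+]}e^{\lambda(\ell-\operatorname{Re}z)}\;\max_{0\le t\le\ell}\|g(t)\|.$$

PROOF. By continuity we may assume that $g(t)=\sum_{j=1}^pv_je^{-\lambda_jt}$ with distinct rates. Put $\delta=\ell/p$, $y_j=e^{-\lambda_j\delta}\in(0,1)$ and $s=z/\delta$. Newton interpolation of $y\mapsto y^s$ at $y_1,\dots,y_p$ gives

$$g(z)=\sum_{k=0}^{p-1}d_k\sum_{j=1}^p v_j\prod_{i=1}^k(y_j-y_i),$$

where $d_k$ is a divided difference of order $k$. The inner sum is a combination of $g(0),g(\delta),\dots,g(k\delta)$ whose coefficients have absolute sum at most $2^k$. The integral formula for divided differences gives

$$|d_k|\le\Big|\binom sk\Big|\max_\lambda e^{\lambda(k\delta-\operatorname{Re}z)}.$$

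Finally, $k\delta\le\ell$ and $|\binom sk|\le(|s|+p)^p/p!\le e^p(1+|z|/\ell)^p$. Summing over $k$ gives the result. □

**4. Application to (2.3).** For sums of analytic curves, no growth between linear and quadratic is possible.

THEOREM 1. *Consider (2.3) with $L\ge2$.*

(a) *If $P$ is a ratio of polynomials of degree at most $d$, then $N(V)\le4dL+2$ for all parameter values.*

(b) *If $P$ is not rational, then $N(V)\ge L^2/8$ for some parameter values, while always $N(V)\le3L(3L+1)/2+1$.*

PROOF. For (a), let $q$ be the denominator of $P$ in lowest terms. Then $V\subset w\,\Pi_{2dL+1}$, where $w=v(\eta)^{-1/2}\prod_lq(\alpha_l+\beta_lx)^{-2}$. Thus $\dim(V\cdot V)\le4dL+1$, and (2.2) applies. The upper bound in (b) also follows from (2.2).

For the lower bound take $X=[0,1]$. Since $P$ is not a polynomial, there are $a>0$ and $\alpha$ such that $aP(\alpha)\in J'$ and no derivative of $P$ vanishes at $\alpha$. Put $h(t)=P(\alpha+t)$, $k=\lfloor(L+1)/2\rfloor$ and $n=L-k-1$.

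We claim that for each $j$ there are $b_1,\dots,b_j>0$ such that the space of germs at 0

$$U_j=\Pi_{2k}+\sum_{i=1}^j h(b_ix)\,\Pi_k$$

has dimension $2k+jk$. This is clear for $j=0$. Given $U_j$, choose a basis whose elements vanish to distinct orders at 0. Replace $x$ by $\delta x$ and normalize. As $\delta\to0$, the basis converges coefficientwise to distinct monomials. These monomials and the functions $x^ih(x)$, $i<k$, are linearly independent, because $h$ is not rational. Independence persists for small $\delta$, so $\delta b_1,\dots,\delta b_j,1$ serve for $j+1$. This proves the claim. Multiplying $b_1,\dots,b_n$ by a common small factor, we may assume that $\alpha+b_iX\subset J$.

Now take all $\alpha_l=\alpha$, and take the slopes $\varepsilon,2\varepsilon,\dots,(k+1)\varepsilon,b_1,\dots,b_n$. Let $a_1=a$ and $a_l=\varepsilon$ for $l>1$. As $\varepsilon\to0$, the function $v(\eta)$ tends uniformly to a positive constant. The divided difference of order $i$ of $h(\beta x)$ over the first $i+1$ slopes tends to $h^{(i)}(0)x^i/i!$. Thus $V$ contains functions that converge to a basis of

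$$\Pi_{k+1}+\operatorname{span}\{h(b_1x),\dots,h(b_nx)\}.$$

By Lemmas 2 and 3, for small $\varepsilon$ we have $N(V)\ge\frac12\dim U_n=\frac12k(L-k+1)\ge L^2/8$. □

Among the curves considered by Yang and Stufken (2009), the Michaelis–Menten curve falls under (a). The logistic, probit, complementary log-log and exponential curves fall under (b). Part (a) is elementary, and Dette and Melas (2011) have sharper results for certain rational models. Part (b) shows that rationality is the only way in which an analytic curve can avoid the order of Carathéodory's bound.

If the $a_l$ are known positive constants up to the constraint that they sum to one, with their values among the parameters to be guessed, the same proof applies with $P'$ in place of $P$. This requires only that $P'$ is not rational and that $P$ takes a value in $J'$.

**5. Application to (2.4) and compartmental models.** The proof of Theorem 1 lets the ratio of the slopes become arbitrarily large. For exponentials we can determine the effect of bounding it.

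THEOREM 2. *Let $V$ be an exponential space of dimension $p\ge2$ whose largest rate is at most $R$ times its smallest. On any interval $X$, every admissible design has at most $16p\sqrt R$ support points.*

PROOF. Scale time so that the rates lie in $[1,R]$. Let $S=\sum_k g_k^2$ be as in Lemma 1, and put $F=S-1$. Since $S(t)\to0$ as $t\to\infty$, the entire function $F$ has finitely many zeros $t_1<\dots<t_n$ in $X$. We may assume that $n\ge2$ and, by translation, that $t_1=0$. The zeros $t_2,\dots,t_{n-1}$ are multiple. Hence $F$ has at least $2n-2$ zeros in $[0,t_n]$, counted with multiplicity.

Let $\tau$ be the first point beyond $t_n$ at which $|F|=1/2$. Then $S\le3/2$ on $[0,\tau]$ and $S(\tau)\ge1/2$. Lemma 5 with $z=\tau$ and $\ell=\tau/4$ gives $1\le3(10e)^{2p}e^{-3\tau/2}$, so that

$$\tau\le5p. \tag{5.1}$$

Put $\kappa=1/(2\sqrt R)$, and define

$$\phi(u)=\rho\Big(u-\frac{2\kappa^2}{u+\kappa}\Big),\qquad\rho=\frac{\tau(1+\kappa)}{1+\kappa-2\kappa^2}.$$

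Then $\tau\le\rho\le3\tau/2$ and $\rho/(1+\kappa)\le\tau$. The function $\phi$ is analytic on the disc $|u-1|\le1$, and it maps $[\kappa,1]$ increasingly onto $[0,\tau]$.

On the boundary of the disc write $u=1-e^{i\vartheta}$ and $\sigma=\sin^2(\vartheta/2)$, so that $\operatorname{Re}u=2\sigma$. With $\ell=\tau\sigma$ we have

$$|\phi(u)|\le\tfrac92\tau,\qquad \ell-\operatorname{Re}\phi(u)\le H(u):=\operatorname{Re}\frac{2\rho\kappa^2}{u+\kappa},\qquad H(u)\ge0.$$

Since $|S(z)|\le\|g(z)\|^2$, Lemma 5 gives, for $\sigma>0$,

$$|F(\phi(u))|\le\tfrac52(11e/\sigma)^{2p}e^{2RH(u)}.$$

The mean of $\log(1/\sigma)$ over the circle is $\log4$. As $H$ is harmonic, the mean of $2RH$ is $2RH(1)\le4R\kappa^2\tau=\tau$.

Apply Jensen's formula to $F\circ\phi$ at the center $u=1$, where its modulus is $1/2$. Each zero $u\in[\kappa,1)$ contributes $-\log(1-u)\ge\kappa$. Using (5.1),

$$(2n-2)\kappa\le\log5+2p\log(44e)+5p\le15.4\,p.$$

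Thus $n\le1+15.4\,p\sqrt R\le16p\sqrt R$, and Lemma 1 completes the proof. □

In Example 3, suppose that the eigenvalues of $K(\theta)$ are positive and lie within a factor $R$ of each other. Then $32L\sqrt R$ sampling times suffice, however many parameters and outputs there are. The next theorem shows that both factors in this bound are needed.

THEOREM 3. *There is an absolute constant $c>0$ such that, for all $L\ge1$ and $R>1$,*

$$cL\min(L,\sqrt R)\le N(L,R)\le32L\min(L,\sqrt R).$$

PROOF. The upper bound follows from Theorem 2 and (2.2).

Let $\varepsilon$ be the constant of Proposition A.2, and put

$$q=2\lfloor L/2\rfloor,\qquad n=\min\{\lfloor L/2\rfloor,\lfloor(\varepsilon R/13)^{1/2}\rfloor\}.$$

If $L<6$ or $n=0$, the bound $N(L,R)\ge2L$ is enough. Otherwise take $y_1,\dots,y_n$ from Proposition A.1. Let $q/2$ distinct rates decrease to $\varepsilon/2$, let $n$ further rates equal $\varepsilon/2+y_j$, and place any remaining rates in between. The ratio of the rates is at most $1+12n^2/\varepsilon\le R$.

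Taking divided differences in the first $q/2$ rates, each used twice, we see that $V$ contains functions that converge to a basis of the space in Proposition A.2. By that proposition and Lemmas 4 and 2,

$$N(L,R)\ge\tfrac12\,n\lfloor(2q-1)/8\rfloor\ge cL\min(L,\sqrt R).\qquad\square$$

Dette, Melas and Wong (2006) found minimally supported $D$-optimal designs for models with two or three exponentials. Yang and Stufken (2012) proved that $2L$ points give a complete class if $L=2$ and $\lambda_2/\lambda_1<61.98$. They proved the same for $L=3$ if the rates are equally spaced and $\lambda_2/\lambda_1<23.72$. For general $L$, counting the functions in the information matrix gives about $3L^2/4$ points, unless many of the sums $\lambda_i+\lambda_j$ coincide. We know of no earlier subquadratic bound for arbitrary rates in a fixed range.

These results for small $L$ suggest that $2L$ points might suffice for every $L$ if $R$ is close enough to 1. This is false.

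THEOREM 4. *For every $R>1$, $N(L,R)-2L\to\infty$ as $L\to\infty$.*

PROOF. Fix $M\ge1$, and put $\mu=\min(1,R-1)$ and $n=2L-3$. Let $L-1$ distinct rates decrease to $n$, and let the last rate be $n(1+\mu)$. Then $V$ contains functions that converge to a basis of the space in Proposition A.3. For large $L$, Lemmas 4 and 2 give $N(L,R)\ge n+M=2L-3+M$. □

REMARK. Theorems 2 and 3 also hold on $[A,\infty)$. Lemmas 1 and 2 remain valid after adjoining the point $\infty$, where $f$ vanishes, and the proof of Theorem 2 is unchanged. For the lower bound, Proposition A.2 gives $1-f^TGf\ge c'\min(t,1)^m$ on $[0,\infty)$. In the proof of Lemma 4,

$$0\le\operatorname{tr}(GD)=\int(1-f^TGf)\,d(\xi-\xi^*).$$

So both $D$ and $\int\min(t,1)^m\,d\xi^*$ are $O(\delta^m)$, and that proof applies with $\min(t,1)$ in place of $t$.

Theorem 4.1 of the preprint by Dette, Liu and Yue (2020) asserts a bound of $2L$ points on this region, for arbitrary criteria, when $\lambda_l\ge|a_l|/2$. Since $V$ does not depend on the $a_l$, Theorem 3 shows that this assertion cannot hold in that generality.

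Finally, suppose that the observations in (2.4) are Poisson counts with all $a_l>0$. For $L=1$ this is the loglinear model of Yang and Stufken (2009). Let $N_P(L,R)$ be the maximum of $N(V)$ over all amplitudes and all rates with $\lambda_L/\lambda_1\le R$.

THEOREM 5. *If $1<R<2$, then*

$$cL\min\{L,(2-R)^{-1/2}\}\le N_P(L,R)\le\frac{70L}{2-R}.$$

*If $R\ge2$, then $cL^2\le N_P(L,R)\le4L^2$.*

PROOF. Given rates $\lambda'_l$ with ratio at most $R'$, take $\lambda_l=\lambda_l'+\lambda_L'$. These have ratio at most $2R'/(1+R')<2$. Let $a_L=1$ and let the other amplitudes tend to 0. Then $\eta^{-1/2}\to e^{\lambda_L'x}$, and $V$ converges to the space of Example 2 with rates $\lambda'_l$. Thus $N_P(L,2R'/(1+R'))\ge N(L,R')$ by Lemma 2. Theorem 3 gives both lower bounds, and (2.2) gives the upper bound for $R\ge2$.

Let $R<2$, $\lambda_1=1$ and $p=2L$. After multiplying numerator and denominator by $e^{Rt}$, a sum of squares from $V$ has the form $S/w$. Here $S$ is a sum of squares from an exponential space of dimension $p$ with rates in $[1-R/2,1]$. The function $w$ is a positive combination of exponentials $e^{\mu t}$ with $0\le\mu\le1$.

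As in Theorem 2, let $0=t_1<\dots<t_n$ be the points of $X$ where $S/w$ attains its maximum 1. Let $\tau$ be the first point beyond $t_n$ with $|S/w-1|=1/2$, and normalize so that $w(\tau)=1$. Since $w$ is nondecreasing, $S\le3/2$ on $[0,\tau]$. Also $S(\tau)\ge1/2$, so the argument for (5.1) gives $\tau\le10p/(2-R)$.

On $|z-\tau|=2\tau$ we have $|w|\le e^{2\tau}$. Lemma 5 with $\ell=\tau$ gives $|S|\le\frac32(8e)^{2p}e^{4\tau}$ there. Jensen's formula for $S-w$ now yields

$$(2n-2)\log2\le\log5+2p\log(8e)+4\tau.$$

Hence $n\le35p/(2-R)$, and Lemma 1 applies. □

**6. Discussion.** For a single curve, one complete class often serves for all parameter values. For sums of curves, small complete classes depend on rationality or, in the exponential case, on the spread of the rates. The upper bounds apply to each stage of a multi-stage experiment, because domination is preserved when a fixed information matrix is added.

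The results concern orders of growth. We have not optimized the constants, and Theorem 2 improves on the quadratic count only when $L$ is large compared with $\sqrt R$. The lower bounds are worst cases, attained with clustered rates, and they concern exact domination. If a relative loss $\epsilon$ is accepted, $O(L/\epsilon^2)$ points always suffice [Batson, Spielman and Srivastava (2012)].

We have not determined the exact dependence on $2-R$ in Theorem 5, the rate of divergence in Theorem 4, or the law for complex eigenvalues. It is also open whether sums of logistic curves have complete classes of linear size when their parameters are bounded and their slopes are bounded away from zero.

## APPENDIX

Let $L_n$ be the Laguerre polynomial with $L_n(0)=1$ and zeros $x_1,\dots,x_n>0$. We use two facts from Szegő (1975, Chapters 7 and 15). First, $|L_n(x)|\le e^{x/2}$ for $x\ge0$. Second, Gauss quadrature for $e^{-x}dx$ has weights $w_j=1/\{x_jL_n'(x_j)^2\}$, and it does not overestimate the integral of a function whose derivative of order $2n$ is nonnegative.

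PROPOSITION A.1. *Put $y_j=nx_j$ and $W(z)=L_n(-z/n)=\prod_j(1+z/y_j)$. Then $\sum_j1/y_j=1$ and $1\le y_j\le6n^2$. The disc $|z+y_j|\le1/2$ contains no other zero of $W$, and*

$$|W(z)|\ge\frac{e^{y_j/(2n)}}{10y_j}\qquad\text{for }\tfrac14\le|z+y_j|\le\tfrac12. \tag{A.1}$$

PROOF. Since $L_n'(0)=-n$, we have $\sum1/y_j=1$, and so $y_j\ge1$. Evaluate the equation $xL_n''+(1-x)L_n'+nL_n=0$ and its derivative at $x_j$. This gives Stieltjes' relations

$$\sum_{i\ne j}\frac1{x_j-x_i}=\frac{x_j-1}{2x_j},\qquad\sum_{i\ne j}\frac1{(x_j-x_i)^2}=\frac{-x_j^2+(4n+2)x_j-5}{12x_j^2}.$$

The second implies $x_j<4n+2$, so $y_j\le6n^2$.

For $|z+y_j|\le1/2$, put $\zeta_i=(z+y_j)/(y_i-y_j)$. The relations give $|\sum_{i\ne j}\zeta_i|\le1/4$ and $\sum_{i\ne j}|\zeta_i|^2\le1/8$. Since $|1+\zeta|\ge\exp(\operatorname{Re}\zeta-|\zeta|^2)$ for $|\zeta|\le1/2$,

$$|W(z)|=|z+y_j|\,|W'(-y_j)|\prod_{i\ne j}|1+\zeta_i|\ge e^{-3/8}|z+y_j|\,|W'(-y_j)|.$$

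Quadrature applied to $e^{(1-1/x_j)x}$ gives $w_je^{x_j-1}\le x_j$. This is equivalent to $|W'(-y_j)|\ge e^{(x_j-1)/2}/y_j$, and (A.1) follows. □

PROPOSITION A.2. *There is an absolute constant $\varepsilon\in(0,1)$ with the following property. Let $q\ge5$, $n\ge1$, $d=2q-1$ and $k=\lfloor d/8\rfloor$, and put*

$$V_0=\Pi_q+\operatorname{span}\{e^{-y_1t},\dots,e^{-y_nt}\}.$$

*Then $e^{-\varepsilon t/2}V_0$ has contact of order $m=d+kn$. Moreover, $G$ can be chosen so that $1-f^TGf\ge c'\min(t,1)^m$ on $[0,\infty)$ for some $c'>0$.*

PROOF. Below, $C$ denotes absolute constants that do not depend on $\varepsilon$ and may change from line to line. Put $Q(z)=z^dW(z)^k$. The solutions of $Q(d/dt)u=0$ form the space

$$U=\Pi_d+\sum_je^{-y_jt}\,\Pi_k\subset V_0\cdot V_0.$$

The equation has order $m$, so the first $m$ Taylor coefficients of an element of $U$ can be prescribed. This proves condition (ii).

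*Construction.* For real $\nu$, the element of $U$ that equals $e^{\nu t}+O(t^m)$ is

$$u_\nu(t)=\frac1{2\pi i}\oint e^{zt}\Lambda_\nu(z)\,dz,\qquad\Lambda_\nu(z)=\frac1{z-\nu}-\frac{Q(\nu)}{(z-\nu)Q(z)},$$

where the contour encloses the zeros of $Q$. Indeed, $\Lambda_\nu$ has poles only at those zeros, and it equals $(z-\nu)^{-1}+O(z^{-m-1})$ at infinity.

Put $\Gamma(y)=y^de^{ky/(2n)}$, so that $|Q(-y)|\le\Gamma(y)$ for $y\ge0$. Define $v_j>0$, $p\in\Pi_d$ and $r_j\in\Pi_k$ by

$$v_j^2=\frac{\varepsilon^{3d/2}}{y_j\Gamma(2y_j)},\qquad u_\varepsilon-\sum_iv_i^2u_{-2y_i}=p+2\sum_jr_je^{-y_jt}.$$

With $p_*=p-\sum_jr_j^2/v_j^2$, we then have

$$S:=p_*+\sum_j\big(v_je^{-y_jt}+r_j/v_j\big)^2=e^{\varepsilon t}+O(t^m). \tag{A.2}$$

It remains to bound $p_*$ from below.

*The poles at $-y_j$.* For each $\nu\in\{\varepsilon,-2y_1,\dots,-2y_n\}$, use a circle about $-y_j$ of radius $1/4$ or $1/2$ that stays at distance at least $1/8$ from $\nu$. On this circle, (A.1) gives $|Q(z)|\ge C^{-d}y_j^{-k}\Gamma(y_j)$.

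The term $1/(z-\nu)$ of $\Lambda_\nu$ contributes only if $\nu=-2y_i$ is inside the circle, and in that case $\Gamma(y_j)\le C^d\Gamma(2y_i)$. Also $Q(\varepsilon)\le e^k\varepsilon^d$ and $\sum_iv_i^2\Gamma(2y_i)=\varepsilon^{3d/2}$. Expanding $e^{(z+y_j)t}$ in powers of $t$ therefore gives

$$|r_j(t)|\le C^d\varepsilon^d\,y_j^k\,\Gamma(y_j)^{-1}e_{k-1}(|t|).$$

Now $\Gamma(2y)/\Gamma(y)^2=(2/y)^d$ and $d\ge2k+2$. Also $e_{k-1}(|t|)^2\le(2/\varepsilon)^{2k}e_{d-1}(\varepsilon|t|)$ and $2k\le d/4$. Hence

$$\sum_j\frac{r_j^2}{v_j^2}\le C^d\varepsilon^{d/2}e_{k-1}(|t|)^2\sum_jy_j^{2k+1-d}\le C^d\varepsilon^{d/4}e_{d-1}(\varepsilon|t|). \tag{A.3}$$

*The pole at 0.* On $|z|=1/2$ we have $|W(z)|\ge1/2$. So the polynomial part of $\sum_iv_i^2u_{-2y_i}$ is bounded in modulus by

$$C^d\varepsilon^{3d/2}e_{d-1}(|t|)\le C^d\varepsilon^{d/2}e_{d-1}(\varepsilon|t|). \tag{A.4}$$

Let $T$ be a sum of independent exponential variables, $k$ of them with each rate $y_j$. Then $\mathbb Ee^{-zT}=W(z)^{-k}$ and $\mathbb ET=k$. Let $Z$ be an independent standard exponential variable, and put $D=d-1$ and $s=\varepsilon t$. Computing the residue at 0, the polynomial part of $u_\varepsilon$ is

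$$W(\varepsilon)^k\,\mathbb E\,e_D(s-\varepsilon T)=W(\varepsilon)^k\,\frac{\mathbb E(Z+s-\varepsilon T)^D}{D!}.$$

Here $D$ is even and $W(\varepsilon)\ge1$. With probability at least $1/2$, we have $\varepsilon T\le2k\le D$. If $s\ge-3D$, restrict further to $Z\ge8D$, and otherwise to $Z\le D$. In both cases, $|Z+s-\varepsilon T|\ge(D+|s|)/2$ on an event of probability at least $e^{-8D}/2$. Since $(D+|s|)^D/D!\ge e_D(|s|)$, this polynomial part is at least $C^{-d}e_{d-1}(\varepsilon|t|)$.

*Conclusion.* Together with (A.3) and (A.4), this gives

$$p_*(t)\ge\big(C^{-d}-C^d\varepsilon^{d/4}\big)\,e_{d-1}(\varepsilon|t|),\qquad t\in\mathbb R.$$

For a small absolute $\varepsilon$, the factor in parentheses is positive. Then $p_*-\gamma\sum_{i<q}t^{2i}$ is nonnegative on $\mathbb R$ for some $\gamma>0$, and so it is a sum of squares from $\Pi_q$. Thus (A.2) is a sum of squares of functions that span $V_0$. This proves condition (i), with $f^TGf=e^{-\varepsilon t}S$.

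For the last assertion, let $b$ be the function with Laplace transform $1/Q$. It is positive on $(0,\infty)$ and vanishes to order $m-1$ at 0. We have $e^{\nu t}-u_\nu(t)=Q(\nu)\int_0^tb(s)e^{\nu(t-s)}ds$. Therefore

$$1-e^{-\varepsilon t}S(t)\ge\big(Q(\varepsilon)-\varepsilon^{3d/2}\big)\int_0^tb(s)e^{-\varepsilon s}ds,$$

and $Q(\varepsilon)\ge\varepsilon^d$. □

PROPOSITION A.3. *Fix $0<\mu\le1$ and $M\ge1$. For all large $n$, the space $e^{-ns}(\Pi_{n+1}+\operatorname{span}\{e^{-n\mu s}\})$ has contact of order $2n+2M$.*

PROOF. All asymptotic statements refer to $n\to\infty$. Put

$$K=\frac{(2n)^{2n}}{(2n)!},\qquad E(s)=e_{2n}(2ns),\qquad\varphi(s)=e^{-n\mu s}-e_n(-n\mu s).$$

We first note that

$$E(s)\ge K10^{-n}\ \ \text{for }|s|\le\tfrac1{10},\qquad E(s)\ge c_0Ks^{2n}\ \ \text{for }s\in\mathbb R, \tag{A.5}$$

with a constant $c_0>0$. The first bound follows from $E(s)\ge e^{-n/5}$ and $K\le e^{2n}$. The second is clear for $s\ge0$, and it follows from the first for $|s|\le1/10$. For $s\le-1/10$, write $E(s)=\mathbb E(Z+2ns)^{2n}/(2n)!$ and restrict to $Z\le1$.

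*Test polynomials.* Fix $0<\beta\le1/100$, and let $g_\beta(z)=z^ne_n(i\beta n/z)$, a complex polynomial of degree $n$. The tail of the exponential series shows that

$$g_\beta(z)=z^ne^{i\beta n/z}\{1+o(1)\}\qquad\text{uniformly for }|z|\ge1/10.$$

For $|z|\le1/10$ we have $|g_\beta(z)|\le10^{-n}e^{n/10}$. By (A.5), $|g_\beta|^2=O(E/K)$ uniformly on $\mathbb R$.

The function $h(z)=i\beta/z-\mu z-\log z$ has a simple critical point

$$z_\beta=-\frac{1+\sqrt{1-4i\beta\mu}}{2\mu}$$

in the upper half-plane, and $r=|z_\beta|\ge1$. On the circle $|z|=r$, the function $\operatorname{Re}(i\beta/z-\mu z)$ is a sinusoid in $\arg z$ with amplitude $H=(\mu^2r^2+\beta^2/r^2)^{1/2}>\mu r$. It is stationary and positive at $z_\beta$, so that point is its unique maximum.

Laplace's method now gives numbers $\gamma_n$, with $|\gamma_n|$ of exact order $n^{-1/2}e^{n(H-\log r)}$, such that

$$\frac1{2\pi i}\oint_{|z|=r}g_\beta(z)e^{-n\mu z}z^{-2n}\,Y(z)\,\frac{dz}z=\gamma_n\{Y(z_\beta)+o(1)\}. \tag{A.6}$$

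This is uniform over functions $Y$ that are $O(n^2)$ on the circle and are analytic and uniformly bounded in a fixed neighborhood of $z_\beta$. It also holds on the circle of radius $r+2n^{-2}$. We will use the strict inequality

$$H-\log r>\mu r-\log r\ge1+\log\mu. \tag{A.7}$$

Put $\rho_\beta(s)=s/(z_\beta-s)$, and write $[s^j]$ for a Taylor coefficient at 0. The product $g_\beta(s)e_n(-n\mu s)$ has degree $2n$. So (A.6) with $Y=z^{-j}$ gives, for fixed $j\ge1$,

$$[s^{2n+j}](g_\beta\varphi)=\gamma_n\{[s^j]\rho_\beta+o(1)\}. \tag{A.8}$$

Let $T_\beta$ be the Taylor polynomial of degree $2n$ of $g_\beta\varphi$. For real $s$ off the circle, Cauchy's formula gives

$$T_\beta(s)=g_\beta(s)\big\{\mathbf 1_{|s|<r}\,e^{-n\mu s}-e_n(-n\mu s)\big\}-\frac{s^{2n}}{2\pi i}\oint_{|z|=r}g_\beta(z)e^{-n\mu z}z^{-2n}\frac{s}{z-s}\frac{dz}z.$$

The expression in braces has modulus at most $(|s|/r)^ne^{n\mu r}$. By (A.5) and (A.7), the first term is $o(|\gamma_n|E/K)$. For the second term use (A.6) with $Y=s/(z-s)$. If $|s|$ is within $n^{-2}$ of $r$, use the radius $r+2n^{-2}$ throughout. Thus, uniformly on $\mathbb R$,

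$$T_\beta(s)=\gamma_n\{-s^{2n}\rho_\beta(s)+o(E(s)/K)\}. \tag{A.9}$$

*Construction.* Fix distinct $\beta_1,\dots,\beta_M\in(0,1/100]$, and put $\Omega(s)=\prod_l|s-z_{\beta_l}|^2$ for real $s$. The real and imaginary parts of the $\rho_{\beta_l}$ form a basis of

$$\mathcal R=\{\pi/\Omega:\ \pi\in\Pi_{2M+1},\ \pi(0)=0\}.$$

The Taylor coefficients of orders $1,\dots,2M$ are coordinates on $\mathcal R$. For $\rho=\operatorname{Re}\sum_lc_l\rho_{\beta_l}$, define

$$g_\rho=K\operatorname{Re}\sum_l\frac{c_l\,g_{\beta_l}}{\gamma_n(\beta_l)}\in\Pi_{n+1}.$$

Let $T_\rho$ be the Taylor polynomial of degree $2n$ of $g_\rho\varphi$. By (A.7)–(A.9) there is $\delta>0$ such that, for bounded $\rho$, $1\le j\le2M$ and large $n$,

$$[s^{2n+j}](g_\rho\varphi)=K\{[s^j]\rho+o(1)\},\qquad T_\rho=-Ks^{2n}\rho+o(E),\qquad g_\rho^2\le KE\,(e\mu)^{-2n}e^{-2\delta n}.$$

The first relation shows that the polynomials in $\Pi_{2n+1}$ and the products $g_\rho\varphi$ realize all Taylor coefficients of order below $2n+2M$. This is condition (ii).

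Put $a=K(e\mu)^{-2n}e^{-\delta n}$. Then $g_\rho^2/a=o(E)$. The function $a\varphi^2$ vanishes to order $2n+2$. Since $|[s^j]\varphi|\le(e\mu)^j$, its coefficients of order at most $2n+2M$ are $o(K)$. Also $[s^{2n+j}]e^{2ns}=K\{1+o(1)\}$ for fixed $j$.

Choose $\rho_0\in\mathcal R$ with $[s^j]\rho_0=1$ for $1\le j<2M$. By adding a large multiple of $s^{2M}/\Omega$, we can make $\rho_0\ge0$ for $|s|\ge1/10$. There is then $\rho=\rho_0+o(1)$ such that $g_\rho\varphi+a\varphi^2$ and $e^{2ns}$ have the same coefficients of orders $2n+1,\dots,2n+2M-1$. Consequently,

$$\Big(E-T_\rho-\frac{g_\rho^2}{4a}\Big)+a\Big(\varphi+\frac{g_\rho}{2a}\Big)^2=e^{2ns}+O(s^{2n+2M}).$$

The first parenthesis is a polynomial of degree at most $2n$, equal to $E+Ks^{2n}\rho_0+o(E)$. It is at least $E/2$ on $\mathbb R$ for large $n$. Indeed, $\rho_0\ge0$ for $|s|\ge1/10$, while $Ks^{2n}=o(E)$ for $|s|\le1/10$ by (A.5). As in Proposition A.2, the left side is therefore a sum of squares of functions that span $\Pi_{n+1}+\operatorname{span}\{e^{-n\mu s}\}$. This is condition (i). □
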